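\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\w}[1]{w^{(#1)}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{When does ``Update by Disagreement'' stop?\\
A tight bound for perceptrons and a sharp noise threshold for deep networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
``Update by Disagreement'' trains two predictors on noisy labels and updates them only when their predictions differ. Malach and Shalev-Shwartz bounded its number of updates for two perceptrons, and asked for an extension beyond linear predictors. We first improve their bound and give a matching lower bound. We then treat wide ReLU networks of any depth, trained by plain SGD on data that is separable in the neural tangent kernel. The number of updates is bounded independently of the width and of the length of the stream, provided that the noise rate is below a critical value determined by the loss. This value is $1/4$ for cross-entropy, $1/3$ for the hinge loss, and $1/2$ for the original update rule. The threshold is sharp: above it, the number of updates can be exponentially larger. All the upper bounds allow Massart noise and adaptively chosen examples.
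\end{abstract}

\section{Introduction}

A learner that updates whenever it contradicts a label will never stop if some of the labels are wrong. Malach and Shalev-Shwartz \cite{mss} proposed to keep two predictors instead, and to learn only from examples on which they contradict each other. They raised two questions about this rule: how quickly it converges, and how good its limit is. Their main theorem answers the first question for two perceptrons. Suppose that $w^*$ separates the data with margin $1$, that labels are flipped with probability $\mu<1/2$, and that the initial vectors have norm at most $K$. Then the number of updates $T$ satisfies
\begin{equation}\label{eq:old}
\E[T]\le \frac{3(4K+1)}{(1-2\mu)^2}\,\|w^*\|^2 .
\end{equation}
The rule was designed for deep networks, and a convergence proof beyond linear predictors was left open in \cite{mss}.

It is useful to see why their proof is tied to perceptrons. The two perceptrons receive the same increment, so their difference never changes. Moreover, the size of the increment does not depend on the label, so correct labels outweigh flipped ones. Neither property holds for networks trained with a standard loss. The networks have different gradients, and a network that is confidently right takes a large step on a flipped label and almost no step on a correct one. On such an example it moves away from the target in expectation, however small the noise rate is.

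We get around this by adding up the progress of the two networks. When they disagree, the observed label confirms exactly one of them and contradicts the other, whether or not it was flipped. The sum of their step weights therefore lies in an interval $[a,b]$ that depends only on the loss. So the pair advances as long as $(1-\mu)a>\mu b$, even if one of its members retreats.

This leads to our main result. For two ReLU networks of any depth and polynomial width, with all layers trained by SGD, the number of updates over an infinite stream obeys a perceptron-type bound whenever $\mu<a/(a+b)$. The target may be nonlinear and the step size $\eta$ is arbitrary. We also show that $a/(a+b)$ is the true threshold. On a simple i.i.d.\ problem, the networks make $O(\eta^{-3/2})$ updates below it and $e^{\Omega(1/\eta)}$ updates above it.

For two perceptrons, we replace (\ref{eq:old}) by
\[
\E[T]\le \frac{\|w^*\|^2}{(1-2\mu)^2}+\frac{4K\|w^*\|^2}{1-2\mu}.
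\]
This saves a factor of order $\min\{K+1,\,1/(1-2\mu)\}$, and we prove that both terms are needed. Like (\ref{eq:old}), our results concern the first question only. The lower bounds of \cite{mss} show that accuracy of the limit requires further assumptions.

\section{Related Work}

Three lines of work are relevant. The first trains pairs of networks on noisy labels. It includes Co-teaching \cite{han}, Co-teaching+ \cite{yu}, which uses the disagreement rule as one of its steps, and JoCoR \cite{wei}. These studies are mainly empirical. In particular, \cite{han} points out that the disagreement region still contains wrong labels, and our threshold quantifies when these labels can prevent fast convergence. We know of no earlier improvement of (\ref{eq:old}), and of no bound on the number of updates of this algorithm for nonlinear predictors.

The second line analyzes gradient methods for networks. Brutzkus et al.\ \cite{brutzkus} carried the perceptron argument \cite{novikoff} over to a single leaky ReLU network on noise-free, linearly separable data, and \cite{frei} gives error bounds for such a network under label noise. For ReLU networks, a margin in the neural tangent kernel \cite{jacot} yields optimization and generalization bounds \cite{ji,chen}. In this regime label noise has been handled by early stopping \cite{li} and by regularization \cite{hu}. In contrast, we show that the updates stop by themselves while wrong labels keep arriving.

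We borrow several tools from this literature. Kernel concentration is taken from \cite{arora}. Our perturbation lemma follows the method of \cite{allenzhu}, and we prove it because we need it uniformly over the sphere. The passage from a kernel separator to a finite network is in the spirit of \cite{daniely}. Our lower bound for networks treats the initial output as Gaussian noise, a view that appears in \cite{hu}. The general fragility of convex losses under label noise goes back to \cite{long}.

The third line is selective sampling, where the number of updates corresponds to the number of label queries. Guarantees are known for query by committee \cite{freund}, active perceptrons \cite{yan}, uncertainty sampling \cite{raj} and wide networks \cite{wang}. These works analyze other sampling rules, and their query bounds depend on the horizon or on the target accuracy.

\section{Method}

We study the meta-algorithm of \cite{mss} with SGD on single examples as its update rule. A predictor with parameters $w$ outputs $\sign(f_w(x))$, where $\sign(0)=1$. The loss is $\ell(\tilde y f_w(x))$, where $\ell$ is convex, non-increasing and $1$-Lipschitz. Thus $\psi=-\ell'$ is a non-increasing function with values in $[0,1]$. We assume that $\psi(0^-)>0$. When the score is exactly $0$, we use $\psi(0^+)$ if the prediction equals the observed label, and $\psi(0^-)$ otherwise.

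\begin{algorithm}
\caption{Update by Disagreement \cite{mss} with SGD}
\begin{algorithmic}
\STATE \textbf{input}: step size $\eta>0$, initial parameters $\w{1}_0,\w{2}_0$
\FOR{$t=0,1,2,\dots$}
\STATE receive $(x_t,\tilde y_t)$
\STATE let $f^{(i)}_t$ and $g^{(i)}_t$ be the score of predictor $i$ on $x_t$ and its gradient
\STATE let $\tau_t=\mathbf{1}[\sign(f^{(1)}_t)\ne\sign(f^{(2)}_t)]$ and $\psi^{(i)}_t=\psi(\tilde y_tf^{(i)}_t)$
\STATE $\w{i}_{t+1}=\w{i}_t+\eta\,\tau_t\,\psi^{(i)}_t\,\tilde y_t\,g^{(i)}_t$ for $i=1,2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A round with $\tau_t=1$ is an \emph{update}, and $T=\sum_{t\ge0}\tau_t$. Define
\[
a=\psi(0^-)+\psi(+\infty),\qquad b=\psi(-\infty)+\psi(0^+),\qquad \mu_\psi=\frac{a}{a+b}.
\]
Note that $0<a\le b\le2$. In an update, the predictor contradicted by $\tilde y_t$ has weight in $[\psi(0^-),\psi(-\infty)]$, and the other has weight in $[\psi(+\infty),\psi(0^+)]$. Hence, for either value of $\tilde y_t$,
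\begin{equation}\label{eq:ab}
a\le\psi^{(1)}_t+\psi^{(2)}_t\le b .
\end{equation}
The standard losses give the following values.
\begin{center}
\begin{tabular}{llccc}
\hline
loss & $\ell(z)$ & $a$ & $b$ & $\mu_\psi$\\
\hline
linear & $-z$ & $2$ & $2$ & $1/2$\\
perceptron & $\max\{0,-z\}$ & $1$ & $1$ & $1/2$\\
hinge & $\max\{0,1-z\}$ & $1$ & $2$ & $1/3$\\
cross-entropy & $\log(1+e^{-z})$ & $1/2$ & $3/2$ & $1/4$\\
\hline
\end{tabular}
\end{center}
The \emph{two-perceptron algorithm} of \cite{mss} adds $\tilde y_tx_t$ to both vectors in every update. It is the case of $f_w(x)=\inner{w,x}$ with the linear loss and $\eta=1$.

\section{Theoretical analysis}

The clean example $(x_t,y_t)$ may be chosen by an adversary who sees the initialization and the past. Let $\F_t$ contain everything determined before $\tilde y_t$ is drawn, including $(x_t,y_t)$. We write $\tilde y_t=\theta_ty_t$ and assume only that
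\[
\mu_t:=\prob[\theta_t=-1\mid\F_t]\le\mu<1/2 .
\]
This is Massart noise. The setting of \cite{mss} is the special case of i.i.d.\ examples and $\mu_t=\mu$. Throughout, $\beta=1-2\mu$.

\subsection{Two perceptrons}

The first theorem refines the argument of \cite{mss}. The gain comes from following the midpoint of the two vectors, whose norm grows more slowly when the noise is high.

\begin{theorem}\label{thm:linear}
Suppose that $\|x_t\|\le1$ and $y_t\inner{w^*,x_t}\ge1$ for all $t$. Let $B=\|w^*\|$, $K=\max_i\|\w{i}_0\|$ and $\Delta=\|\w{1}_0-\w{2}_0\|$. Then the two-perceptron algorithm satisfies
\[
\E[T]\le\frac{B^2}{\beta^2}+\frac{\Delta B^2+2KB}{\beta}\le\frac{B^2}{\beta^2}+\frac{4KB^2}{\beta}.
\]
\end{theorem}

\begin{proof}
Let $w_t=(\w{1}_t+\w{2}_t)/2$. The difference $\w{1}_t-\w{2}_t$ is constant. In an update the two scores have opposite signs, so $2|\inner{w_t,x_t}|\le\Delta$. Fix $N$ and let
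\[
A=\E\sum_{t<N}\tau_t(1-2\mu_t)\ \ge\ \beta\,\E\sum_{t<N}\tau_t .
\]
Since $w_{t+1}=w_t+\tau_t\theta_ty_tx_t$ and $\E[\theta_t\mid\F_t]=1-2\mu_t$, we have
\[
\E\inner{w_N,w^*}\ge A-KB,\qquad \E\|w_N\|^2\le K^2+\Delta A+A/\beta .
\]
If $A>KB$, the Cauchy--Schwarz inequality gives
\[
(A-KB)^2\le B^2K^2+B^2(\Delta+1/\beta)A,
\]
that is, $A\le2KB+B^2(\Delta+1/\beta)$. This also holds if $A\le KB$. Divide by $\beta$ and let $N\to\infty$. The second inequality uses $\Delta\le2K$ and $B\ge1$.
\end{proof}

The bound is tight already in the setting of \cite{mss}, under a very mild condition on $B$. The proof of the next lemma is in Appendix~\ref{app}.

\begin{lemma}\label{lem:lower}
There is a universal constant $C$ with the following property. Let $K>0$, $\mu\in[0,1/2)$ and $B^2\ge C\log\log(16/\beta)$. There are a distribution of labeled unit vectors in $\reals^3$, separated with margin $1$ by a vector of norm $B$, and initial vectors of norm at most $K$, such that under independent flips of rate $\mu$ the two-perceptron algorithm satisfies
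\[
\prob\left[T\ge\frac1{32}\left(\frac{B^2}{\beta^2}+\frac{KB^2}{\beta}\right)\right]\ge\frac12 .
\]
\end{lemma}

\subsection{General predictors}

We next isolate what convergence requires of the predictors. In the following theorem $f^{(i)}_t$ and $g^{(i)}_t$ may be any $\F_t$-measurable scores and directions, and the two parameter spaces may differ.

\begin{theorem}\label{thm:general}
Fix the initialization, and fix vectors $u^{(i)},o^{(i)}$ with $\|u^{(i)}\|\le B$ and $\|\w{i}_0-o^{(i)}\|\le K$. Let $\delta\in(0,1)$, $G>0$, $\rho\ge0$ and $\kappa\ge1$. Suppose that $\Gamma:=(1-\mu)a-\mu\kappa b>0$, and put
\[
n_\delta=\frac{16B^2}{\Gamma^2}\left(G^2\log\frac e\delta+\frac\rho\eta\right)+\frac{8BK}{\eta\Gamma}.
\]
Assume that in each of the first $\lfloor n_\delta\rfloor+1$ updates, for $i=1,2$:
\begin{enumerate}
\item[(i)] $\|g^{(i)}_t\|\le G$;
\item[(ii)] $\big|\inner{\w{i}_t-o^{(i)},g^{(i)}_t}-f^{(i)}_t\big|+|f^{(i)}_t|\,\psi(|f^{(i)}_t|)\le\rho$;
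\item[(iii)] the margins $v^{(i)}_t=y_t\inner{u^{(i)},g^{(i)}_t}$ satisfy $1\le v^{(i)}_t\le\kappa\,v^{(3-i)}_t$.
\end{enumerate}
Then $T\le n_\delta$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $n=\lfloor n_\delta\rfloor+1$. If the $k$th update occurs in round $t$, let
\[
X_k=\theta_t\big(\psi^{(1)}_tv^{(1)}_t+\psi^{(2)}_tv^{(2)}_t\big),
\]
and if there is no $k$th update, let $X_k=\Gamma$. We bound $\sum_{k\le n}X_k$ from both sides.

For the lower bound, consider an update and let $v=\min_iv^{(i)}_t\ge1$. By (\ref{eq:ab}) and (iii), $X_k\ge av$ when $\theta_t=1$, and $X_k\ge-\kappa bv$ when $\theta_t=-1$. Since $\tau_t$ and $v$ are $\F_t$-measurable, the conditional mean of $X_k$ is at least
\[
v\big((1-\mu_t)a-\mu_t\kappa b\big)\ge\Gamma .
\]
By (i), $X_k$ conditionally lies in an interval of length $4BG$. The Azuma--Hoeffding inequality shows that, with probability at least $1-\delta$,
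\begin{equation}\label{eq:low}
\sum_{k\le n}X_k\ge\Gamma n-BG\sqrt{8n\log(1/\delta)} .
\end{equation}

For the upper bound, note that $z\psi(z)\le|z|\psi(|z|)$ for every $z$. Hence (ii) gives $\psi^{(i)}_t\tilde y_t\inner{\w{i}_t-o^{(i)},g^{(i)}_t}\le\rho$, and each update increases $\|\w{i}-o^{(i)}\|^2$ by at most $2\eta\rho+\eta^2G^2$. Suppose that $T\ge n$, and let $\w{i}$ be the parameters after $n$ updates. Then $\|\w{i}-\w{i}_0\|\le2K+\eta\sqrt{n(G^2+2\rho/\eta)}$, and so
\begin{equation}\label{eq:up}
\sum_{k\le n}X_k=\frac1\eta\sum_{i=1}^2\inner{u^{(i)},\w{i}-\w{i}_0}\le\frac{4BK}{\eta}+2B\sqrt{n(G^2+2\rho/\eta)} .
\end{equation}

Let $D=2\sqrt{G^2+2\rho/\eta}+G\sqrt{8\log(1/\delta)}$, so that $D^2\le16(G^2\log(e/\delta)+\rho/\eta)$. Together, (\ref{eq:low}) and (\ref{eq:up}) imply
\[
\Gamma n\le\frac{4BK}\eta+BD\sqrt n\le\frac{4BK}\eta+\frac{\Gamma n}2+\frac{B^2D^2}{2\Gamma}.
\]
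This gives $n\le n_\delta$, which is false. Thus $T<n$ whenever (\ref{eq:low}) holds.
\end{proof}

The theorem does not need the parameters to stay near their initial values. For example, take the data of Theorem~\ref{thm:linear} and two leaky ReLU networks as in \cite{brutzkus},
\[
f_W(x)=m^{-1/2}\sum_{j\le m}s_j\sigma(\inner{W_j,x}),\qquad \sigma(z)=\max\{z,\alpha z\},
\]
with fixed signs $s_j$ and $\alpha\in(0,1]$. Use the perceptron loss, and let each network divide its step by its mean slope $\bar\sigma=\frac1m\sum_j\sigma'(\inner{W_j,x_t})\in[\alpha,1]$. Apply Theorem~\ref{thm:general} to the score $f_W/\bar\sigma$ and the direction $g=\nabla f_W/\bar\sigma$, with $o=0$ and the comparator $u_j=s_jw^*/\sqrt m$ of \cite{brutzkus}. We have $\inner{W,g}=f_W/\bar\sigma$, $\inner{u,g}=\inner{w^*,x_t}$ and $\|g\|^2\le1/\alpha$, so $\rho=0$ and $\kappa=1$. For all widths, all initial weights of Frobenius norm at most $K$, and every $\mu<1/2$, we obtain with probability at least $1-\delta$
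\[
T\le\frac{16B^2\log(e/\delta)}{\alpha\beta^2}+\frac{8BK}{\eta\beta}.
\]

\subsection{Deep ReLU networks}

We now turn to nonlinear targets and unmodified SGD. The network has $L\ge1$ hidden layers of width $m$ and parameters $w=(W_1,\dots,W_{L+1})$. On a unit vector $x\in\reals^d$ it computes
\[
h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sqrt{2/m}\,\max\{z_l,0\},\qquad f_w(x)=W_{L+1}h_L .
\]
All weights of the two networks are initialized as independent $\mathcal N(0,1)$ variables, and all are trained. Gradients are computed by backpropagation, with slope $0$ at the kink.

The tangent kernel of this network is $\Theta=\Theta_L$, where $\Theta_0=\Sigma_0=\inner{x,x'}$ and
\[
\Sigma_l=k_1(\Sigma_{l-1}),\qquad\Theta_l=\Sigma_l+k_0(\Sigma_{l-1})\,\Theta_{l-1},
\]
with $k_0(s)=1-\arccos(s)/\pi$ and $k_1(s)=sk_0(s)+\sqrt{1-s^2}/\pi$. In particular, $\Theta(x,x)=L+1$. We need the following lemma, which is proved in Appendix~\ref{app}.

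\begin{lemma}\label{lem:ntk}
For every $L$ there are a constant $C_L$ and a polynomial $P_L$ with the following property. Let $r\ge1$, $\epsilon,\delta\in(0,1)$ and $m\ge P_L(d,r,1/\epsilon,\log(1/\delta))$. With probability at least $1-\delta$ over the initialization $w_0$, for all unit $x,x'$ and all $w,w'$ within Euclidean distance $r$ of $w_0$:
\begin{enumerate}
\item[(a)] $|\inner{\nabla f_w(x),\nabla f_{w'}(x')}-\Theta(x,x')|\le\epsilon$;
\item[(b)] $|f_w(x)-f_{w_0}(x)-\inner{w-w_0,\nabla f_w(x)}|\le\epsilon$;
\item[(c)] $|f_{w_0}(x)|\le C_L\sqrt{d+\log(1/\delta)}$.
\end{enumerate}
\end{lemma}

Let $\X$ be any subset of the unit sphere and let $B\ge1$. We assume that some $f^*$ of norm at most $B$ in the reproducing kernel Hilbert space of $\Theta$ satisfies $|f^*|\ge1$ on $\X$, and that $x_t\in\X$ and $y_t=\sign(f^*(x_t))$. Let
\[
\rho_0=\max_i\,\sup_{x\in\X}|f_{\w{i}_0}(x)|
\]
be the largest initial score. It plays the role of $K$.

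\begin{theorem}\label{thm:deep}
Suppose that $\psi\equiv1$ or that $z\psi(z)\le1$ for all $z\ge0$, which covers the four losses above. Let $\mu<\mu_\psi$ and $\gamma=(a+b)(\mu_\psi-\mu)$, and let $\eta>0$ and $\delta\in(0,1)$. There is a polynomial $Q_L$, depending only on $L$, such that if $m\ge Q_L(d,B,1/\gamma,\eta,1/\eta,\log(1/\delta))$, then with probability at least $1-3\delta$,
\begin{equation}\label{eq:deep}
T\le\frac{4800\,B^2}{\gamma^2}\left(L\log\frac e\delta+\frac{1+\rho_0}{\eta}\right)
\end{equation}
and $\rho_0\le C_L\sqrt{d+\log(1/\delta)}$.
\end{theorem}

In particular, any step size $\eta\ge1+C_L\sqrt{d+\log(1/\delta)}$ gives $T=O(LB^2\log(e/\delta)/\gamma^2)$. For the linear loss $\gamma=2\beta$, and for cross-entropy $\gamma=(1-4\mu)/2$.

\begin{proof}
Let $\bar n$ be one plus the right-hand side of (\ref{eq:deep}), with $\rho_0$ replaced by $C_L\sqrt{d+\log(1/\delta)}$. Set
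\[
G=\sqrt{L+2},\qquad r=1+\eta G\bar n,\qquad\epsilon=\min\left\{\frac{\gamma}{16B^2},\frac1{1+\eta\bar n}\right\}.
\]
Both $r$ and $1/\epsilon$ are polynomially bounded in the listed parameters and do not depend on $m$. So for a suitable $Q_L$, the conclusion of Lemma~\ref{lem:ntk} holds for both networks with probability at least $1-2\delta$. Fix such an initialization. Part (c) gives the bound on $\rho_0$. We verify the conditions of Theorem~\ref{thm:general} during the first $\bar n$ updates, with $o^{(i)}=\w{i}_0$ and $K=0$.

\emph{Condition (i).} By (a), gradients have norm at most $G$ within distance $r$ of the initialization. An update made there moves the parameters by at most $\eta G$. By induction, both networks stay within distance $r$ for $\bar n$ updates.

\emph{Condition (ii).} By (b), the first term in (ii) is at most $\rho_0+1$. If $z\psi(z)\le1$, the second term is at most $1$. To treat $\psi\equiv1$, substitute the update rule into (b) and use (a). If $k\le\bar n$ updates precede round $t$, we get
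\begin{equation}\label{eq:kernel}
\Big|f^{(i)}_t-f_{\w{i}_0}(x_t)-\eta\sum_{s<t}\tau_s\psi^{(i)}_s\tilde y_s\Theta(x_s,x_t)\Big|\le\epsilon(1+\eta k).
\end{equation}
When $\psi\equiv1$, the sum is the same for both networks. In an update we therefore have $|f^{(i)}_t|\le|f^{(1)}_t-f^{(2)}_t|\le2\rho_0+2$. In all cases (ii) holds with $\rho=3(1+\rho_0)$.

\emph{Condition (iii).} We first find a separator with small coefficients. Let $\mathcal C$ be the convex hull of the functions $\sign(f^*(x))\,\Theta(x,\cdot)$ for $x\in\X$. Every $z\in\mathcal C$ has $\inner{z,f^*}\ge1$, and hence $\|z\|\ge1/B$. The point $\bar z$ of least norm in the closure of $\mathcal C$ satisfies $\inner{\bar z,z'}\ge\|\bar z\|^2$ for all $z'\in\mathcal C$. Since $\mathcal C$ is bounded, a point $z\in\mathcal C$ close enough to $\bar z$ satisfies $\inner{z,z'}\ge\|z\|^2/2$ for all $z'\in\mathcal C$. Then $F=4z/\|z\|^2$ is a finite sum $\sum_j\alpha_j\Theta(x'_j,\cdot)$ with
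\[
\sum_j|\alpha_j|\le4B^2,\qquad\|F\|\le4B,\qquad y_tF(x_t)\ge2\ \text{ for all }t.
\]

We represent this same function in both networks by setting $u^{(i)}=\sum_j\alpha_j\nabla f_{\w{i}_0}(x'_j)$. Since $\gamma\le a\le2$, part (a) gives $\|u^{(i)}\|^2\le16B^2+16B^4\epsilon\le25B^2$ and
\[
|v^{(i)}_t-y_tF(x_t)|\le4B^2\epsilon\le\gamma/4\le1/2 .
\]
So both margins are at least $1$, and their ratio is at most $\frac{2+\gamma/4}{2-\gamma/4}\le1+\gamma/2=:\kappa$.

Finally, $\gamma=(1-\mu)a-\mu b$ and $\mu b\le1$, so $\Gamma=\gamma-\mu b\gamma/2\ge\gamma/2$. With $5B$ in place of $B$, and using $L+2\le3L$, the number $n_\delta$ is at most the right-hand side of (\ref{eq:deep}). In particular $n_\delta+1\le\bar n$, and Theorem~\ref{thm:general} completes the proof.
\end{proof}

For the linear and perceptron losses, Theorem~\ref{thm:deep} covers every $\mu<1/2$. For the other losses, one may suspect that the restriction $\mu<\mu_\psi$ comes from using only the extreme values in (\ref{eq:ab}). The next theorem shows that it is necessary, even for i.i.d.\ data and a constant target. The reason is that when two fairly accurate networks disagree, typically one is confidently right and the other is barely wrong, which is exactly the extreme case. The proof is in Appendix~\ref{app}.

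\begin{theorem}\label{thm:sharp}
Fix $L$, $\psi$ and $\mu\in(\mu_\psi,1/2)$. There is $c>0$ such that the following holds for all sufficiently small $\eta$. Let $N=\lceil e^{c/\eta}\rceil$ and $d=N^3$. Draw the $x_t$ independently and uniformly from $\X=\{e_1,\dots,e_d\}$, let $y_t=1$, and flip the labels independently with probability $\mu$. This problem is separable with $B$ depending only on $L$. For all sufficiently large $m$, with probability at least $0.9$,
\[
\rho_0\le2\sqrt{\log(4d)}=O(\eta^{-1/2})\qquad\text{and}\qquad T\ge c\,e^{c/\eta}.
\]
\end{theorem}

On the same clean data, with the hinge loss or cross-entropy, Theorem~\ref{thm:deep} gives $T=O(\eta^{-3/2})$ at every fixed noise rate below $\mu_\psi$. Thus, for wide networks, a bound that is polynomial in $B$, $\rho_0$ and $1/\eta$ exists for every $\mu<\mu_\psi$ and for no $\mu\in(\mu_\psi,1/2)$.

\section{Discussion}

We have determined, up to a constant factor, the worst-case number of updates of the two-perceptron algorithm, and extended the convergence guarantee of \cite{mss} to deep networks. For networks, the amount of noise that the ``when to update'' rule tolerates depends on ``how to update''. Replacing cross-entropy by the perceptron loss raises the critical rate from $1/4$ to $1/2$.

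Several questions remain. Theorem~\ref{thm:deep} is in the kernel regime, and outside that regime we have verified the conditions of Theorem~\ref{thm:general} only for linearly separable data. The example in Theorem~\ref{thm:sharp} has dimension exponential in $1/\eta$, and we do not know whether polynomial dimension suffices. We have also not treated the critical case $\mu=\mu_\psi$, or problems with more than two classes.

\clearpage
\appendix
\begin{center}{\LARGE Supplementary Material}\end{center}

\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $x=(1/B,\sqrt{1-B^{-2}}\,\xi)$ with $\xi$ uniform on the unit circle, and let $y=1$ and $w^*=Be_1$. Start from $\pm ke_2$, where $k\in(0,K]$ is chosen below. We may assume that $B^2\ge16$. Let $S_n$ be the sum of the observed labels in the first $n$ updates. These labels are independent signs of mean $\beta$, and we extend the sequence independently if the updates stop. After $n$ updates the two vectors are $w\pm ke_2$, where $w=(S_n/B,v)$ for some $v\in\reals^2$.

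We first derive a condition for stopping. Almost surely $T\ge1$, and if $T=n$ then the two final predictors agree almost everywhere on the circle. Also, the third coordinate of $w$ is almost surely nonzero, so the vectors $w\pm ke_2$ are not parallel. If one of the two scores took both signs on the circle, both would vanish at the same two points of it. These points are linearly independent in $\reals^3$, which would make the vectors parallel. Hence neither score takes both signs, which means that
\[
|S_n|/B^2\ge\sqrt{1-B^{-2}}\,\|v\pm(k,0)\| .
\]
Squaring and averaging the two inequalities, we find that $T=n$ implies
\begin{equation}\label{eq:stop}
S_n^2\ge B^2(B^2-1)(\|v\|^2+k^2).
\end{equation}

Suppose that $K\ge1/\beta$. Take $k=K$ and $n_0=KB^2/(4\beta)$. By (\ref{eq:stop}), stopping at $n\le n_0$ requires $|S_n|\ge KB^2/2$, and hence $|S_n-\beta n|\ge KB^2/4$. Kolmogorov's inequality gives
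\[
\prob[T\le n_0]\le\frac{16n_0}{K^2B^4}\le\frac4{B^2}\le\frac12 .
\]

Suppose that $K<1/\beta$. Take $k=\min\{K,1/4\}$ and $n_0=B^2/(16\beta^2)$. In an update $|\inner{w,x}|\le k$, so $\|w\|^2$ grows by at least $1/2$. If $T=n$, then (\ref{eq:stop}) yields
\[
n/2\le S_n^2/B^2+\|v\|^2\le S_n^2/(B^2-1),
\]
so $|S_n|\ge B\sqrt n/2$. For $n\le n_0$ this forces $|S_n-\beta n|\ge B\sqrt n/4$. By the maximal form of Hoeffding's inequality, this happens in a given block $2^j\le n<2^{j+1}$ with probability at most $2e^{-B^2/64}$. Therefore $\prob[T\le n_0]\le2(1+\log_2n_0)e^{-B^2/64}$, which is at most $1/2$ if $C$ is large enough.

In both cases $n_0\ge\frac1{32}(B^2/\beta^2+KB^2/\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ntk}]
We use Theorem~3.1 of \cite{arora}. It states that for fixed $x,x'$ of norm at most $1$ and $m\ge\Omega(L^6\epsilon_1^{-4}\log(L/\delta_1))$, with probability at least $1-\delta_1$,
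\[
|\inner{\nabla f_{w_0}(x),\nabla f_{w_0}(x')}-\Theta(x,x')|\le(L+1)\epsilon_1 .
\]

The symbol $\lesssim$ hides factors that depend only on $L$. Let $\Lambda=d\log m+\log(1/\delta)$, where $m\ge3$. We assume that $m\ge C'_Lr^{12}\Lambda^3/\epsilon^6$ for a large constant $C'_L$. This holds once $m$ exceeds a suitable polynomial $P_L$. Let $\mathcal M$ be an $m^{-1/2}$-net of the sphere, of size at most $(3\sqrt m)^d$.

Let $D_l$ be the diagonal matrix that indicates the positive entries of $z_l$. Backpropagation computes
\[
p_L=W_{L+1}^\top,\qquad q_l=\sqrt{2/m}\,D_lp_l,\qquad p_{l-1}=W_l^\top q_l,
\]
and the blocks of the gradient are $q_lh_{l-1}^\top$ for $l\le L$, and $h_L^\top$. A bar denotes a value at the parameters $w_0$ and a point $\bar x\in\mathcal M$.

\emph{Events at initialization.} By a union bound, the following hold for all layers and all net points with probability at least $1-\delta/2$.
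\begin{enumerate}
\item $\|\bar W_l\|_{\mathrm{op}}\le3\sqrt m$. This is the standard bound for Gaussian matrices, as $m\ge d$.
\item $\|\bar h_l\|\ge1/2$. Given the earlier layers, $\|\bar h_l\|^2/\|\bar h_{l-1}\|^2$ is an average of $m$ independent subexponential variables of mean $1$, so Bernstein's inequality applies.
\item At most $4m^{2/3}$ entries of $\bar z_l$ have absolute value at most $m^{-1/3}$. Given $\|\bar h_{l-1}\|\ge1/2$, the entries are independent and have density at most $1$, so Chernoff's bound applies.
\item $\|\bar p_l\|_\infty\lesssim\sqrt\Lambda$. Given hidden layers that satisfy item 1, $\bar p_l$ is the image of the Gaussian vector $\bar W_{L+1}^\top$ under a fixed matrix of norm $\lesssim1$.
\item Part (a) holds with error $\epsilon/2$ for $w=w'=w_0$ and all pairs of net points, by the theorem quoted above.
\end{enumerate}

\emph{Forward pass.} Let $\|w-w_0\|\le r$ and $\|x-\bar x\|\le m^{-1/2}$. Since $r\le\sqrt m$, we have $\|W_l\|_{\mathrm{op}}\le4\sqrt m$, and so $\|h_l\|,\|q_l\|\lesssim1$. Also,
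\[
\|z_l-\bar z_l\|\le r\|h_{l-1}\|+3\sqrt m\,\|h_{l-1}-\bar h_{l-1}\|,\qquad\|h_l-\bar h_l\|\le\sqrt{2/m}\,\|z_l-\bar z_l\| .
\]
By induction, $\|z_l-\bar z_l\|\lesssim r$ and $\|h_l-\bar h_l\|\lesssim r/\sqrt m$. By item 3, the number of entries in which $D_l$ and $\bar D_l$ differ is at most $4m^{2/3}+m^{2/3}\|z_l-\bar z_l\|^2\lesssim r^2m^{2/3}$.

\emph{Backward pass.} Put $\epsilon'=r\sqrt\Lambda\,m^{-1/6}$. The last count and item 4 give $\|(D_l-\bar D_l)\bar p_l\|\lesssim\epsilon'\sqrt m$. Hence
\[
\|q_l-\bar q_l\|\lesssim\|p_l-\bar p_l\|/\sqrt m+\epsilon',\qquad\|p_{l-1}-\bar p_{l-1}\|\le r\|q_l\|+3\sqrt m\,\|q_l-\bar q_l\| .
\]
Starting from $\|p_L-\bar p_L\|\le r$, induction gives $\|q_l-\bar q_l\|\lesssim\epsilon'$. We conclude that
\begin{equation}\label{eq:grad}
\|\nabla f_w(x)\|\lesssim1,\qquad\|\nabla f_w(x)-\nabla f_{w_0}(\bar x)\|\lesssim\epsilon' .
\end{equation}
By the assumption on $m$, $r\epsilon'$ is as small a multiple of $\epsilon$ as we wish.

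\emph{Part (a).} The function $k_1$ is Lipschitz and $k_0$ is $\frac12$-H\"older. So moving $x,x'$ to the net changes $\Theta$ by $\lesssim m^{-1/4}$. Now (a) follows from (\ref{eq:grad}) and item 5.

\emph{Part (b).} For fixed $x$, the map $v\mapsto f_v(x)$ is locally Lipschitz, and backpropagation gives its true gradient for almost every $v$. Indeed, for almost every $v$, either all preactivations are nonzero, or some layer has only negative preactivations, in which case both gradients vanish. By (\ref{eq:grad}), the map $v\mapsto f_v(x)-\inner{v,\nabla f_w(x)}$ therefore has Lipschitz constant $\lesssim\epsilon'$ on the ball. Comparing its values at $w$ and $w_0$ gives (b).

\emph{Part (c).} Condition on hidden layers that satisfy item 1. Then $f_{w_0}(x)=\bar W_{L+1}h_L(x)$ is a centered Gaussian process, and $h_L$ has norm and Lipschitz constant $\lesssim1$ on the sphere. The Sudakov--Fernique inequality gives $\E\sup_xf_{w_0}(x)\lesssim\sqrt d$. Gaussian concentration, applied to $\pm f_{w_0}$, gives (c) except with probability $\delta/2$.
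\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $j\ne k$, let $s_L=\Sigma_L(e_j,e_k)$ and $\nu=\Theta(e_j,e_k)$. These numbers depend only on $L$. Since $k_1$ is strictly increasing, with $k_1(0)>0$ and $k_1(1)=1$, we have $0<s_L<1$ and $s_L\le\nu\le L+1$. The function $f^*=\frac1{d\nu}\sum_j\Theta(e_j,\cdot)$ is at least $1$ on $\X$ and has norm at most $\sqrt{L+1}/\nu$. This proves separability.

\emph{Reduction to a Markov chain.} Fix $\eta$ and let $m\to\infty$. Given the hidden layers, the initial scores of a network on $\X$ are centered Gaussian with covariances $\inner{h_L(e_j),h_L(e_k)}$. By the law of large numbers, applied layer by layer, these covariances converge in probability to $\Sigma_L(e_j,e_k)$. Each limiting score is standard normal, so $\rho_0\le2\sqrt{\log(4d)}$ fails with limiting probability at most $1/(4d)$.

The first $N$ inputs are distinct with probability at least $1-1/N$. Condition on such inputs. The initial scores on them converge in distribution to $\zeta^{(i)}+\xi^{(i)}_t$, where $\zeta^{(i)}\sim\mathcal N(0,s_L)$ and $\xi^{(i)}_t\sim\mathcal N(0,1-s_L)$ are independent of each other and of the labels. Inequality (\ref{eq:kernel}) was derived from Lemma~\ref{lem:ntk} and the update rule alone. Applying it with $r=1+\eta N\sqrt{L+2}$ and $\epsilon,\delta\to0$ shows that the variables
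\[
f^{(i)}_t-\eta\nu\sum_{s<t}\tau_s\psi^{(i)}_s\tilde y_s\qquad(t<N,\ i=1,2)
\]
have the same limit, jointly with the labels. These variables and the labels determine $(\tau_t)_{t<N}$ recursively. With $\omega=\eta\nu$, the limiting recursion is
\[
f^{(i)}_t=V^{(i)}_t+\xi^{(i)}_t,\qquad V^{(i)}_0=\zeta^{(i)},\qquad V^{(i)}_{t+1}=V^{(i)}_t+\omega\,\tau_t\,\tilde y_t\,\psi(\tilde y_tf^{(i)}_t).
\]
Here $\xi^{(i)}_t$ has a density and is independent of the past. So almost surely no $\pm f^{(i)}_t$ equals $0$ or one of the countably many jump points of $\psi$. By the continuous mapping theorem, the law of $(\tau_t)_{t<N}$ for the networks converges to its law for this chain. It remains to analyze the chain.

\emph{The drift.} Let $H(z)=(1-\mu)\psi(z)-\mu\psi(-z)$ and $\xi\sim\mathcal N(0,1-s_L)$. Let $P(v)=\prob[v+\xi>0]$. Let $H_+(v)$ and $H_-(v)$ be the means of $H(v+\xi)$ given $v+\xi>0$ and given $v+\xi<0$, respectively. When one coordinate of $V$ equals $v$ and the other equals $v'$, the expected increment of the first is $\omega M(v,v')$, where
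\begin{align}
M(v,v')&=H_+(v)P(v)(1-P(v'))+H_-(v)(1-P(v))P(v')\notag\\
&=\big(H_+(v)+H_-(v)\big)P(v)(1-P(v'))+H_-(v)\big(P(v')-P(v)\big).\label{eq:drift}
\end{align}
The function $M$ is continuous. Also $H_-\ge0$, because $\psi(z)\ge\psi(-z)$ for $z<0$ and $\mu<1/2$.

As $v\to+\infty$, the law of $v+\xi$ given that it is positive escapes to $+\infty$, and its law given that it is negative concentrates at $0^-$. The situation as $v\to-\infty$ is symmetric. Hence
\begin{align*}
\lim_{v\to+\infty}\big(H_+(v)+H_-(v)\big)&=H(+\infty)+H(0^-)=(1-\mu)a-\mu b<0,\\
\lim_{v\to-\infty}\big(H_+(v)+H_-(v)\big)&=H(0^+)+H(-\infty)=(1-\mu)b-\mu a>0 .
\end{align*}
The first inequality is the assumption $\mu>\mu_\psi$.

Choose $A>1$ so large that $H_++H_-$ is negative at $A$ and positive at $-A$, and that $V_0\in[-A+1,A-1]^2$ with probability at least $0.95$. Since $P$ is increasing, (\ref{eq:drift}) gives $M(A,v')<0<M(-A,v')$ for all $|v'|\le A$. By compactness there is $\lambda\in(0,1)$ such that, for all $|v'|\le A$,
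\[
M(v,v')\le-\lambda\ \text{ if }v\in[A-\lambda,A],\qquad M(v,v')\ge\lambda\ \text{ if }v\in[-A,-A+\lambda].
\]
Neither $A$ nor $\lambda$ depends on $\eta$. Put $p=P(-A)(1-P(A))>0$ and $c=\min\{\lambda^2/\nu,\,p/2\}$.

\emph{The chain stays in $[-A,A]^2$.} We use an exponential drift argument as in \cite{hajek}. Assume that $\omega<\lambda$ and $V_0\in[-A+1,A-1]^2$. While $V$ is in the strip $[A-\lambda,A]\times[-A,A]$, the increment of $V^{(1)}/\omega$ lies in $[-1,1]$ and has conditional mean at most $-\lambda$. By Hoeffding's lemma, $\exp(2\lambda V^{(1)}_t/\omega)$ is a supermartingale until $V$ leaves the strip.

Suppose that the first exit from the square occurs by time $N$, with $V^{(1)}>A$. Then at some time $t_0\le N$ the chain is in the strip with $V^{(1)}_{t_0}\le A-\lambda+\omega$, and it remains in the strip until that exit. For each fixed $t_0$, optional stopping bounds the probability of this event by
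\[
\exp\big(-2\lambda(\lambda-\omega)/\omega\big)\le e^2e^{-2\lambda^2/\omega}.
\]
The other three sides are treated in the same way. Since $N\le2e^{\lambda^2/\omega}$, the probability of an exit by time $N$ is at most $8e^2e^{-\lambda^2/\omega}$, which tends to $0$ with $\eta$.

\emph{Counting updates.} Inside the square, each round is an update with conditional probability at least $p$. By the Azuma--Hoeffding inequality, the probability of staying in the square for $N$ rounds with fewer than $pN/2$ updates is at most $e^{-p^2N/2}$. Apart from the probability $0.05$ allowed for $V_0$, all the failure probabilities above tend to $0$ with $\eta$. So for small $\eta$ and then large $m$, both the bound on $\rho_0$ and $T\ge pN/2\ge ce^{c/\eta}$ hold with probability at least $0.9$.
\end{proof}

\end{document}
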